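# A buckling argument for the tightness threshold of the pose-graph semidefinite relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximum likelihood estimation of positions and orientations from noisy relative measurements is a nonconvex problem whose semidefinite relaxation is usually exact in experiments. It has not been known how much random noise the relaxation tolerates, or whether that amount shrinks as the problem grows. We settle both questions for the planar square grid with $n$ poses, under the standard noise model with noise level $\sigma$. The relaxation is exact with probability at least $1-Ce^{-c/(\sigma^2n)}$. For $\sigma$ below a fixed constant, it is tight with probability at most $Ce^{-c\sigma^2n}$. The threshold is therefore $\sigma\asymp n^{-1/2}$. In particular, the relaxation eventually fails at every small fixed noise level, although the maximum likelihood estimator remains accurate. For worst-case noise we show that the threshold is $n^{-1}$. The proofs identify the dual certificate with the buckling energy of a randomly stressed plate.

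## 1. Introduction

This paper determines the noise level at which the semidefinite relaxation of a basic estimation problem over the Euclidean group stops computing the maximum likelihood estimator (MLE).

In group synchronization, an unknown group element sits at each vertex of a graph, and a noisy ratio is observed along each edge. When the elements are rigid motions, the problem is called *pose-graph optimization*. It is the estimation problem underlying simultaneous localization and mapping. Its standard relaxation, used in the SE-Sync algorithm of Rosen, Carlone, Bandeira and Leonard [14], allows the poses to move in a space of higher dimension.

Relaxations of this kind often return the MLE exactly, even though the MLE differs from the ground truth. Bandeira, Khoo and Singer [3] posed the explanation of this phenomenon as an open problem. For rigid motions, it is proved in [14] that every graph has a positive noise level below which the relaxation is exact. That level is not quantified, and the experiments in [14] show exactness at substantial noise. This leaves two questions.

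1. How much random noise does the relaxation tolerate?
2. On a regular, well-connected map, is there a positive noise level that it tolerates regardless of the size of the map?

We answer them for the planar square grid. The threshold is of order $n^{-1/2}$, so the answer to the second question is no. Three features separate this result from earlier work.

- The upper and lower bounds match up to constants, with no logarithmic gap.
- The positive result exceeds, by a factor of order $\sqrt n$, what any condition on the size of the noise alone can give (Proposition 3.1).
- The negative result holds for typical data, in a regime where the MLE estimates the orientations with mean squared error $O(\sigma^2)$.

Section 2 states the model and the results. Section 3 compares them with the literature. Section 4 contains the proofs.

## 2. Problem set-up and main results

### 2.1. Set-up

We identify $\mathbb R^2$ with $\mathbb C$ and write $a\cdot b=\operatorname{Re}(\bar ab)$ and $a\wedge b=\operatorname{Im}(\bar ab)$. For $|r|=1$, the corresponding $2\times2$ rotation matrix is $[r]$.

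Let $V=\{0,\dots,N-1\}^2$, with $N\ge2$ and $n=N^2$. The edge set $E$ consists of the pairs $e=(x,y)$ of vertices with $\nu_e:=y-x\in\{1,i\}$. In any expression indexed by an edge, $x$ is its tail and $y$ is its head. We set
$$\nabla g_e=g_y-g_x,\qquad \operatorname{div}s(x)=\sum_{e\text{ out of }x}s_e-\sum_{e\text{ into }x}s_e,$$
so that $\sum_e s_e\nabla g_e=-\sum_xg_x\operatorname{div}s(x)$. All $\ell^p$ norms are unnormalized. A parameter $\kappa>0$ is fixed throughout. Constants $c,C>0$ depend only on $\kappa$ unless stated otherwise.

#### 2.1.1. Measurements and the estimator

The true pose at $x$ has position $x$ and an arbitrary heading $r_x^0$, with $|r^0_x|=1$. The estimator is given neither. On each edge it observes
$$\tau_e=\overline{r^0_x}\,(\nu_e+\xi_e),\qquad \rho_e=\overline{r^0_x}\,r^0_y\,e^{i\varphi_e}.$$
All noise variables are independent, $\xi_e\sim N(0,\sigma^2I_2)$, and $\varphi_e\in(-\pi,\pi]$ has density proportional to $\exp(\kappa\sigma^{-2}\cos\varphi)$. This is the Gaussian–Langevin model of [14] with equal weights. We write $\eta=(\xi,\varphi)$.

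The MLE minimizes
$$F(r,t)=\sum_e|\nabla t_e-r_x\tau_e|^2+\kappa|r_x\rho_e-r_y|^2$$
over $t_x\in\mathbb C$ and $|r_x|=1$. Minimizers exist, and $F$ is invariant under global rigid motions.

#### 2.1.2. The relaxation

For $t_x\in\mathbb R^p$ and $Y_x\in\mathbb R^{p\times2}$ with $Y_x^TY_x=I_2$, let
$$F_p(Y,t)=\sum_e|\nabla t_e-Y_x\tau_e|^2+\frac\kappa2\|Y_x[\rho_e]-Y_y\|_F^2 .$$
The objective and constraints are linear in the Gram matrix of $3n$ vectors, so minimizing $F_{3n}$ is a semidefinite program. Eliminating $t$ gives the program in [14].

The relaxation is *tight* if $\min F_{3n}=\min F$. It is *exact* if, in addition, all minimizers of $F_{3n}$ are images of one minimizer of $F$ under isometric embeddings of the plane.

Substituting $r_xr_x^0$ for $r_x$ and $Y_x[r^0_x]$ for $Y_x$, we may and do assume that $r^0\equiv1$.

### 2.2. Main results and discussion

**Theorem 2.1 (Exactness).** *For all $\sigma>0$ and $N\geq 2$, the relaxation is exact with probability at least $1-C\exp(-c/(\sigma^2n))$.*

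**Theorem 2.2 (Failure).** *There is $\sigma_0=\sigma_0(\kappa)>0$ such that, for all $0<\sigma\le\sigma_0$ and $N\geq 2$, the relaxation is tight with probability at most $C\exp(-c\sigma^2n)$.*

Thus, for $\sigma\le\sigma_0$, the probability of tightness tends to one if $\sigma\sqrt n\to0$, and to zero if $\sigma\sqrt n\to\infty$.

Both proofs use the standard dual certificate, written in a mechanical form. At a minimizer $(r,t)$ of $F$, define the *force* $s$ and the *moment* $m$ by
$$s_e=\nabla t_e-r_x\tau_e,\qquad m_e=\kappa\sin\beta_e,\qquad\text{where } e^{i\beta_e}=r_x\rho_e\bar r_y .$$
Differentiating $F$ in the positions and headings gives
$$\operatorname{div}s=0,\qquad \operatorname{div}m(x)=\sum_{e\text{ out of }x}\nabla t_e\wedge s_e. \tag{2.1}$$
We call any pair $(s,m)$ satisfying (2.1) an *equilibrium for $t$*.

For $v:V\to\mathbb R^2$ and $h:V\to\mathbb R$, put $\gamma_e=\nabla h_e-v_x\cdot\nabla t_e$ and
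$$B_{s,m}(v,h)=\sum_e m_e\,v_x\wedge v_y+(v_x\cdot s_e)(2\gamma_e+v_x\cdot\nabla t_e),$$
$$Q(v,h)=\sum_e\Big(\frac\kappa2\cos\beta_e\,|\nabla v_e|^2+\gamma_e^2\Big)+B_{s,m}(v,h).$$

**Proposition 2.3 (The certificate).**

*(i) For any equilibrium $(s,m)$ for $t$ and any $a\in\mathbb R^2$, we have $B_{s,m}(v+a,h+a\cdot t)=B_{s,m}(v,h)$.*

*(ii) Let $Q$ be formed at any minimizer of $F$. The relaxation is tight if and only if $Q\ge0$. It is exact if $Q\ge c(\|\nabla v\|_2^2+\|\gamma\|_2^2)$.*

*Proof.* (i) The shift leaves $\gamma$ unchanged. The derivative of $B_{s,m}$ at $(v,h)$ in the direction $(a,a\cdot t)$ is
$$\sum_e m_e\,a\wedge\nabla v_e+2(a\cdot s_e)\nabla h_e+(a\cdot\nabla t_e)(v_x\cdot s_e)-(a\cdot s_e)(v_x\cdot\nabla t_e).$$
The last two terms combine to $(a\wedge v_x)(\nabla t_e\wedge s_e)$. After summation by parts, the whole expression vanishes by (2.1).

(ii) The function $F_p$ is a sum, over the $p$ rows $(u,h)$ of its argument, of
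$$q(u,h)=\sum_e(\nabla h_e-u_x\cdot\tau_e)^2+\frac\kappa2|\bar\rho_eu_x-u_y|^2 .$$
Set $v_x=r_xu_x$. The two summands become
$$\gamma_e^2+(v_x\cdot s_e)(2\gamma_e+v_x\cdot\nabla t_e)-(v_x\cdot s_e)\big(v_x\cdot(\nabla t_e-s_e)\big)$$
and
$$\frac\kappa2\cos\beta_e|\nabla v_e|^2+m_e\,v_x\wedge v_y+\frac\kappa2(1-\cos\beta_e)(|v_x|^2+|v_y|^2).$$
Hence $q-Q$ is a sum of quadratic forms, each involving a single $v_x$. At a feasible point, $\sum_{\rm rows}v_xv_x^T=I_2$, so the sum of $q-Q$ over the rows is a constant.

The rows of $([r],t)$ have the form $(v,h)=(a,a\cdot t)$. By (i), they lie in the kernel of $Q$. This identifies the constant:
$$F_p=F(r,t)+\sum_{\rm rows}Q .$$
So $Q\ge0$ implies tightness. Under the stronger hypothesis, every row of a relaxed minimizer has $v$ constant and $\gamma=0$, which gives exactness.

Conversely, take $p=3$. Use $(\varepsilon u,\varepsilon h)$ as the third row, and use $[r_x](I-\varepsilon^2u_xu_x^T)^{1/2}$ and $t_x$ as the first two. This point is feasible. Its first two rows are within $O(\varepsilon^2)$ of the kernel of $Q$, so its value is $F(r,t)+\varepsilon^2Q(v,h)+O(\varepsilon^4)$. Tightness therefore forces $Q\ge0$. $\square$

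Here is the heuristic behind the threshold. Think of $h$ as a displacement out of the plane and of $v$ as its slope. A bump of width $\ell$ and unit slope has bending energy of order one. The random forces under it contribute a term of order $\sigma\ell$, of either sign. The flat solution should therefore buckle once the map contains regions much wider than $1/\sigma$.

To prove Theorem 2.1, we split the equilibrium into pieces supported on single squares and bound their amplitudes uniformly. For Theorem 2.2, we show that $Q\ge0$ forces local averages of the stress to be small, and then show that the noise makes this very unlikely.

**Remark 2.4.** The failure is not statistical. By (4.2) below, the MLE satisfies $\mathbb E\min_{|a|=1}n^{-1}\sum_x|r_x-ar^0_x|^2\le C\sigma^2$ for every $n$.

**Remark 2.5.** Our theorems concern the planar grid and the relaxation of [14]. The complex relaxation of [4] has a value between $\min F_{3n}$ and $\min F$, so Theorem 2.1 implies its tightness too. Theorem 2.2 does not cover it. In three dimensions the heuristic suggests a threshold of order $N^{-1/2}$, which we do not prove.

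## 3. Literature review and comparison of techniques

### 3.1. Synchronization, relaxations, and elasticity

For phases on the complete graph, Bandeira, Boumal and Singer [2] proved tightness for $\sigma\lesssim n^{1/4}$. Zhong and Boumal [16] reached $\sigma\lesssim\sqrt{n/\log n}$, and Ling [9] extended their method to orthogonal groups. On general graphs, Eriksson et al. [7] and McRae and Boumal [11] give sufficient conditions involving the algebraic connectivity. Abbe et al. [1] study statistical recovery on grids. All these works concern compact groups. The force terms of $B_{s,m}$, which drive Theorem 2.2, come from the translation measurements.

For pose graphs, Carlone et al. [4] characterize a zero duality gap in the plane through an eigenvalue condition. The exactness theorem of [14] provides an unspecified tolerance for each instance. The closest recent work is by Ding, Chen, Cao and Yang [6], who derive explicit sufficient conditions for global optimality in terms of a spectral gap and the norm of a noise matrix. We know of no earlier matching bounds for pose graphs under random noise.

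Several ideas used below come from mechanics and geometry. Positive semidefinite stress matrices certify rigidity in Connelly's theory [5]. Our potentials on squares are a version of the Airy stress function and of Maxwell's reciprocal figures [10]. We use the geometric rigidity theorem of Friesecke, James and Müller [8] and the spiral test functions of Nash [12]. Radzihovsky and Nelson [13] argued on physical grounds that random internal strain destabilizes a flat membrane at zero temperature.

### 3.2. Random noise vs. worst-case noise

The following result shows how far deterministic norm bounds can go. It is proved in Appendix A.

**Proposition 3.1.** *The relaxation is exact for every noise vector with $n^{-1/2}\|\eta\|_2\le c/n$. For all large $N$, there is a noise vector with $\varphi=0$ and $\|\xi\|_\infty\le C/n$ for which it is not tight.*

Consequently, no sufficient condition that only bounds $\|\eta\|_2$ or $\|\eta\|_\infty$ can cover typical noise with $\sigma\gg1/n$. Theorem 2.1 reaches $n^{-1/2}$ by using cancellation in the noise.

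## 4. Proof of main results

### 4.1. Deterministic estimates

We use the following form of [8, Theorem 3.1]. For every square $\Omega$ and every $t\in H^1(\Omega;\mathbb R^2)$, there is a rotation $R$ such that
$$\int_\Omega|Dt-R|^2\le C\int_\Omega\operatorname{dist}^2(Dt,SO(2)).$$
By scaling, $C$ does not depend on the square.

**Lemma 4.1 (Rigidity).** *Let $|r_x|=1$ for all $x$, and let $\mathcal E(r,t)=\sum_e|\nabla t_e-r_x\nu_e|^2+|\nabla r_e|^2$. There is a unit complex number $a$ such that*
$$\|r-a\|_2^2+\|\nabla t-a\nu\|_2^2\le C\mathcal E(r,t).$$
*Moreover, for $w:V\to\mathbb C$ and $\theta:V\to\mathbb R$ with $\sum_x\theta_x=0$,*
$$\|\theta\|_2^2+\|\nabla w\|_2^2\le C\sum_e|\nabla w_e-i\theta_x\nu_e|^2+|\nabla\theta_e|^2. \tag{4.1}$$

*Proof.* Interpolate $t$ bilinearly on each unit square. On the square with lower left corner $x$, the quantity $|Dt-[r_x]|^2$ is at most $C$ times the contribution of its four edges to $\mathcal E$. The cited theorem and the triangle inequality bound $\sum|r_x-a|^2$ over all lower left corners. Every other vertex is within two edges of such a corner, and is controlled through $\nabla r$. The bound on $\nabla t-a\nu$ follows.

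For (4.1), apply this to $r_x=e^{i\varepsilon\theta_x}$ and $t_x=x+\varepsilon w_x$, divide by $\varepsilon^2$, and let $\varepsilon\to0$. $\square$

A minimizer of $F$ satisfies $F(r,t)\le F(1,\mathrm{id})\le C\|\eta\|_2^2$, and hence $\mathcal E(r,t)\le C\|\eta\|_2^2$. After a global rotation we can therefore write
$$r_x=e^{i\theta_x},\qquad t_x=x+w_x,\qquad \|\theta\|_2+\|\nabla w\|_2\le C\|\eta\|_2. \tag{4.2}$$

We compare this minimizer with the solution of the linearized problem. Let $(\theta^\circ,w^\circ)$ minimize
$$\sum_e|\nabla w_e-i\theta_x\nu_e-\xi_e|^2+\kappa(\varphi_e-\nabla\theta_e)^2.$$
The minimizer is unique up to infinitesimal rigid motions, which we remove by requiring $\sum\theta^\circ_x=0$ and $\sum w^\circ_x=0$. Set
$$s^\circ_e=\nabla w^\circ_e-i\theta^\circ_x\nu_e-\xi_e,\qquad m^\circ_e=\kappa(\varphi_e-\nabla\theta^\circ_e),$$
$$Z_e=|\xi_e|+|\varphi_e|+|\theta^\circ_x|+|\theta^\circ_y|+|\nabla w^\circ_e| .$$
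The normal equations say precisely that $(s^\circ,m^\circ)$ is an equilibrium for the identity map. All quantities marked $\circ$ are linear in $\eta$. By their definitions and (4.1),
$$|s^\circ_e|+|m^\circ_e|\le CZ_e,\qquad \|Z\|_2\le C\|\eta\|_2. \tag{4.3}$$

**Lemma 4.2.** *If $\|\eta\|_2\le c$, then every minimizer of $F$ can be rotated so that (4.2) holds and*
$$\|\nabla w-\nabla w^\circ\|_2+\|s-s^\circ\|_2+\|m-m^\circ\|_2\le C\|Z\|_4^2 .$$

*Proof.* Rotate so that $\sum\theta_x=0$. This preserves (4.2) up to a constant. Put $\theta'=\theta-\theta^\circ$, $w'=w-w^\circ$ and $d=\|\theta'\|_2+\|\nabla w'\|_2$. Then $d\le C\|\eta\|_2$.

Taylor expansion and (2.1) give
$$s_e-s_e^\circ=\nabla w'_e-i\theta'_x\nu_e+R_1(e),\qquad m_e-m^\circ_e=-\kappa\nabla\theta'_e+R_2(e),$$
$$\operatorname{div}(s-s^\circ)=0,\qquad \operatorname{div}(m-m^\circ)(x)=\sum_{e\text{ out of }x}\nu_e\wedge(s_e-s^\circ_e)+R_3(x),$$
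where $R_3(x)=\sum_{e\text{ out of }x}\nabla w_e\wedge s_e$. Each remainder is bounded by a quadratic expression in nearby values of $|\theta|,|\nabla w|,|\xi|,|\varphi|$. Hence $\|R_j\|_2\le C(\|Z\|_4+d)^2$.

Summation by parts gives
$$\sum_e(s_e-s^\circ_e)\cdot(\nabla w'_e-i\theta'_x\nu_e)-(m_e-m^\circ_e)\nabla\theta'_e=\sum_x\theta'_xR_3(x).$$
By (4.1), it follows that $d^2\le Cd(\|Z\|_4^2+d^2)$. Since $d$ is small, $d\le C\|Z\|_4^2$. The bounds on $s-s^\circ$ and $m-m^\circ$ follow from their expansions. $\square$

We next decompose an equilibrium into local pieces. Label each unit square of the grid by its lower left corner $f$, and let $\omega_f:E\to\{0,\pm1\}$ be its counterclockwise circulation. These circulations form a basis of the divergence-free edge functions.

Condition (2.1) says that both $s_e$ and $m_e-t_y\wedge s_e$ are divergence-free. So there are unique *potentials* $\psi_f\in\mathbb C$ and $\chi_f\in\mathbb R$ with
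$$s_e=\sum_f\omega_f(e)\psi_f,\qquad m_e=\sum_f\omega_f(e)\big(\chi_f+(t_y-t_f)\wedge\psi_f\big). \tag{4.4}$$
For the same reason, the contribution of each single $f$ is itself an equilibrium for $t$.

Let $\psi^\circ,\chi^\circ$ be the potentials of $(s^\circ,m^\circ)$, with $t$ replaced by the identity. Define the seminorm
$$\mathcal N(\eta)=\sqrt N\,\|Z\|_4+\|\psi^\circ\|_\infty+\|\chi^\circ\|_\infty .$$

Extend all potentials by zero to $\mathbb Z^2$. For a function $g$ on $\mathbb Z^2$ supported in a square of side $N$, the Sobolev and Morrey inequalities, applied to its interpolant, give
$$\|g\|_4\le C\sqrt N\|\nabla g\|_2,\qquad |g_f-g_{f'}|\le C|f-f'|^{1/2}\|\nabla g\|_4. \tag{4.5}$$
Each edge separates two squares of $\mathbb Z^2$, so (4.4) specifies the discrete gradients of the potentials. In particular, $\|\nabla\psi^\circ\|_2=\|s^\circ\|_2$ and $\|\nabla\chi^\circ\|_4\le\|m^\circ\|_2+C\|\psi^\circ\|_4$. Therefore
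$$\|\psi^\circ\|_4\le C\sqrt N\|\eta\|_2,\qquad |\chi^\circ_f-\chi^\circ_{f'}|\le C\sqrt{N|f-f'|}\,\|\eta\|_2,\qquad \mathcal N(\eta)\le CN\|\eta\|_2. \tag{4.6}$$

**Proposition 4.3.** *There is $\varepsilon=\varepsilon(\kappa)>0$ such that the relaxation is exact whenever $\mathcal N(\eta)\le\varepsilon$.*

*Proof.* By Hölder's inequality, $\|\eta\|_2\le C\sqrt N\|Z\|_4\le C\varepsilon$. For small $\varepsilon$, Lemma 4.2 applies, and (4.2) gives $|\nabla t_e|\le2$ and $\cos\beta_e\ge1/2$.

The lemma and (4.5) yield
$$\|\psi-\psi^\circ\|_4\le C\varepsilon^2N^{-1/2},\qquad \|\nabla w\|_4\le C\varepsilon N^{-1/2}.$$
Subtracting the two versions of (4.4), we get
$$\|\nabla(\chi-\chi^\circ)\|_4\le\|m-m^\circ\|_2+C\|\psi-\psi^\circ\|_4+C\|\nabla w\|_4\|\psi^\circ\|_\infty\le C\varepsilon^2N^{-1/2}.$$
By (4.5), $\|\chi-\chi^\circ\|_\infty\le C\varepsilon^2$. Thus $\|\psi\|_\infty+\|\chi\|_\infty\le C\varepsilon$.

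The form $B_{s,m}$ is linear in $(s,m)$, so (4.4) splits it as $\sum_fB_f$. By Proposition 2.3(i), we may subtract $(v_f,v_f\cdot t)$ from $(v,h)$ when evaluating $B_f$. After this subtraction, the values of $v$ at the four corners are controlled by $\nabla v$ on the four sides. Hence
$$|B_f(v,h)|\le C(|\psi_f|+|\chi_f|)\sum_{e\in\partial f}\big(|\nabla v_e|^2+\gamma_e^2\big).$$
Summing over $f$ gives $|B_{s,m}|\le C\varepsilon(\|\nabla v\|_2^2+\|\gamma\|_2^2)$. For small $\varepsilon$, Proposition 2.3(ii) completes the proof. $\square$

Above the threshold, $\|\eta\|_2$ is large and Lemma 4.2 is unavailable. The next lemma replaces it with an estimate in mean square, using global minimality.

**Lemma 4.4.** *Suppose that $\sigma\le1$ and $Z=Z'+Z''$, where*
$$\|Z'\|_4\le C_0\sigma n^{1/4},\qquad\|Z''\|_2\le C_0\sigma^2\sqrt n.$$
*Then every minimizer of $F$ can be rotated so that, with $w=t-\mathrm{id}$,*
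$$\|r-e^{i\theta^\circ}\|_2+\|\nabla w-\nabla w^\circ\|_2+\|s-s^\circ\|_2+\|m-m^\circ\|_2\le C\sigma^{5/4}\sqrt n, \tag{4.7}$$
$$\|r-1\|_2+\|s\|_2+\|m\|_2+\|Z\|_2\le C\sigma\sqrt n. \tag{4.8}$$
*Here $C$ also depends on $C_0$.*

*Proof.* The hypothesis gives $\|\eta\|_2\le\|Z\|_2\le C\sigma\sqrt n$. Normalize the minimizer as in (4.2), and set
$$k_e=|\theta_x|+|\theta_y|+Z_e,\qquad \alpha_e=\min(k_e,1).$$
Then $\|k\|_2\le C\sigma\sqrt n$ and $\|\alpha\|_4\le C\sigma^{1/2}n^{1/4}$. Consequently
$$\|\alpha Z\|_2\le\|\alpha\|_4\|Z'\|_4+\|Z''\|_2\le C\sigma^{3/2}\sqrt n. \tag{4.9}$$

*Comparison of residuals.* We have $F=\|P\|_2^2$, where $P$ and its linearization $L$ are
$$P(\theta,w)_e=\big(\nu_e+\nabla w_e-e^{i\theta_x}(\nu_e+\xi_e),\ \sqrt\kappa\,(e^{i(\theta_x+\varphi_e)}-e^{i\theta_y})\big),$$
$$L(\theta,w)_e=\big(\nabla w_e-i\theta_x\nu_e-\xi_e,\ i\sqrt\kappa\,(\varphi_e-\nabla\theta_e)\big).$$
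Write $P,L$ for their values at the minimizer, and $P^*,L^*$ for their values at $(\theta^\circ,w^\circ)$. Since $|e^{ib}-1-ib|\le C\min(|b|,1)|b|$ for real $b$, we have pointwise
$$|P-L|\le C\alpha k,\qquad|P^*-L^*|\le C\alpha Z,\qquad |L^*|\le CZ.$$
Minimality and (4.9) give $\|P\|_2^2\le\|P^*\|_2^2\le\|L^*\|_2^2+C\sigma^{5/2}n$. The normal equations give $\langle L^*,L-L^*\rangle=0$ in the real inner product. Therefore
$$\|P-L^*\|_2^2=\|P\|_2^2-\|L^*\|_2^2-2\langle L^*,P-L\rangle\le C\sigma^{5/2}n+C\|\alpha Z\|_2\|k\|_2\le C\sigma^{5/2}n.$$

The first component of $P-L^*$ is $s-s^\circ$. In terms of the second components, $m_e=\sqrt\kappa\operatorname{Im}(\bar r_yP_{e,2})$ and $m^\circ_e=\sqrt\kappa\operatorname{Im}L^*_{e,2}$. Hence $|m-m^\circ|\le C(|P-L^*|+\alpha Z)$. This bounds the last two terms of (4.7).

*Comparison of poses.* Put $r'=re^{-i\theta^\circ}$ and $t'=t-w^\circ$. At both ends of an edge $e$, we have $r'=r-i\theta^\circ+O(\alpha_eZ_e)$. Substitution gives
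$$\big(\nabla t'_e-r'_x\nu_e,\ -\sqrt\kappa\,\nabla r'_e\big)=P_e-L^*_e+O(\alpha_eZ_e).$$
So $\mathcal E(r',t')\le C\sigma^{5/2}n$. Lemma 4.1 provides a unit $a$ with
$$\|r'-a\|_2+\|\nabla t'-a\nu\|_2\le C\sigma^{5/4}\sqrt n.$$
Since $\|r'-1\|_2\le C\sigma\sqrt n$, we also have $|a-1|\le C\sigma$.

Replace $(r,t)$ by $(\bar ar,\bar at)$. This leaves $m$ unchanged and changes $s$ by at most $C\sigma^2\sqrt n$ in $\ell^2$. Moreover, $|\bar ar-e^{i\theta^\circ}|=|r'-a|$ and
$$\bar a\nabla t-\nu-\nabla w^\circ=\bar a(\nabla t'-a\nu)+(\bar a-1)\nabla w^\circ.$$
This proves (4.7). Then (4.8) follows from (4.3) and (4.7). $\square$

### 4.2. Probabilistic estimates

The real coordinates of $\eta$ are independent and centered, with subgaussian norm at most $C\sigma$. For $\varphi_e$, this follows from $2\varphi^2/\pi^2\le1-\cos\varphi\le\varphi^2/2$ on $[-\pi,\pi]$. We use the following case of Talagrand's comparison inequality [15, Section 8.6].

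**Proposition 4.5.** *Let $\mathcal S$ be a seminorm with $\mathcal S(\cdot)\le b\|\cdot\|_2$, and let $\tilde\eta$ be a standard Gaussian vector of the same dimension as $\eta$. For every $u>0$, with probability at least $1-2e^{-u^2}$,*
$$\mathcal S(\eta)\le C\sigma\big(\mathbb E\mathcal S(\tilde\eta)+bu\big).$$

We call $\mathbb E\mathcal S(\tilde\eta)$ the *Gaussian mean* of $\mathcal S$.

*Proof of Theorem 2.1.* We bound the Gaussian mean of $\mathcal N$, so for the moment let the input be standard Gaussian.

By (4.3), each $Z_e$ is a sum of absolute values of Gaussians of bounded variance. Hence $\mathbb E\|Z\|_4\le C\sqrt N$. By (4.6), each $\psi^\circ_f$ has variance at most $CN$, so $\mathbb E\|\psi^\circ\|_\infty\le C\sqrt{N\log N}$.

Also by (4.6), for $0<\lambda\le1$ the index set of $\chi^\circ$ is covered by $C\lambda^{-4}$ balls of radius $\lambda N$ in its canonical metric. That metric has diameter at most $CN$, and $\chi^\circ$ vanishes just outside the grid. Dudley's entropy bound gives
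$$\mathbb E\|\chi^\circ\|_\infty\le CN\int_0^1\sqrt{\log(C\lambda^{-4})}\,d\lambda\le CN.$$

Thus both the Gaussian mean and the Lipschitz constant of $\mathcal N$ are at most $CN$. For the actual noise, Proposition 4.5 gives $\mathcal N(\eta)\le C\sigma N(1+u)$ with probability at least $1-2e^{-u^2}$. If $\sigma N$ is below a small constant, take $u=c/(\sigma N)$ and apply Proposition 4.3. Otherwise the claim holds by enlarging $C$. $\square$

We turn to Theorem 2.2. Let $K\ge1$ be a constant to be chosen later, put $\ell=K/\sigma$, and assume
$$\sigma\le K^{-8},\qquad \ell\le N/10. \tag{4.10}$$
*Until $K$ is chosen, all constants are independent of $K$.*

Apply Proposition 4.5, with $u=\sigma\sqrt n$, to the seminorm
$$\eta\mapsto\inf_{Z=Z'+Z''}\Big(n^{-1/4}\|Z'\|_4+(\sigma\sqrt n)^{-1}\|Z''\|_2\Big).$$
Taking $Z''=0$ bounds its Gaussian mean by $C$. Taking $Z'=0$ bounds its Lipschitz constant by $C/(\sigma\sqrt n)$. So the hypothesis of Lemma 4.4 holds outside an event of probability $2e^{-\sigma^2n}$. When it holds, we fix a minimizer satisfying (4.7) and (4.8).

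For a function $A$ on $\mathbb R^2$ and $z\in\mathbb Z^2$, write $A_z(x)=A((x-z)/\ell)$. For a compactly supported field $T$ of symmetric matrices, define the averaged stress
$$S_z(T)=\sum_es_e\cdot T_z(x)\nu_e .$$
The matrix $\bar T=\sum_zT_z(x)$ does not depend on $x\in\mathbb Z^2$, and $\bar T\nu_e$ is the discrete gradient of $x\mapsto\bar Tx$. Since $\operatorname{div}s=0$,
$$\sum_{z\in\mathbb Z^2}S_z(T)=0. \tag{4.11}$$
This identity turns the one-sided condition $Q\ge0$ into a two-sided bound.

**Lemma 4.6 (Tightness forces small stress).** *Assume (4.10). Let $T$ be a smooth field of symmetric matrices supported in the disc of radius $1/2$. Outside an event of probability $Ce^{-\sigma^2n}$, tightness implies*
$$\sum_z|S_z(T)|\le Cn .$$
*The constants may depend on $T$.*

*Proof.* *Reduction to squared gradients.* The field $T$ is a sum of three fields $\zeta\,a\otimes a$, with $a\in\{1,i,1+i\}$ and $\zeta$ smooth. Let $\zeta_0$ be smooth, supported in the unit disc, and equal to one near the support of $\zeta$. For functions of $X\in\mathbb R^2$,
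$$D(\zeta\cos a\!\cdot\!X)\otimes D(\zeta_0\cos a\!\cdot\!X)+D(\zeta\sin a\!\cdot\!X)\otimes D(\zeta_0\sin a\!\cdot\!X)=\zeta\,a\otimes a .$$
By polarization, $T$ is a finite linear combination of fields $DH\otimes DH$, with $H$ smooth and supported in the unit disc. It suffices to treat $T=DH\otimes DH$.

*The test function.* Only the at most $Cn$ points $z$ within distance $\ell$ of $V$ contribute, and sums below run over these. Let $W_z$ be the subgrid induced by $V\cap(z+[-2\ell,2\ell]^2)$. Each vertex and each edge lies in at most $C\ell^2$ of these windows.

Let $\tilde w$ be $w$ minus its average over $W_z$, and set
$$a_z=\ell^{-1}\|\tilde w\|_{2,W_z},\qquad b_z=\|s\|_{2,W_z}+\|m\|_{2,W_z}.$$
We test $Q$ with
$$v_x=(DH)_z(x),\qquad h_x=\ell H_z(x)+v_x\cdot\tilde w_x .$$
Only edges of $W_z$ contribute. On them, Taylor expansion gives
$$\nabla v_e=\ell^{-1}(\partial_{\nu_e}DH)_z(x)+O(\ell^{-2}),$$
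$$\gamma_e=\frac1{2\ell}(\partial^2_{\nu_e}H)_z(x)+\nabla v_e\cdot\tilde w_y+O(\ell^{-2}).$$
It follows that $\|\nabla v\|_2^2+\|\gamma\|_2^2\le C(1+a_z^2)$ and
$$\sum_em_e\,v_x\wedge v_y+2(v_x\cdot s_e)\gamma_e=\Lambda_z(s,m)+O(a_zb_z+b_z/\ell),$$
where
$$\Lambda_z(s,m)=\frac1\ell\sum_e m_e\,(DH\wedge\partial_{\nu_e}DH)_z(x)+s_e\cdot(\partial_{\nu_e}^2H\;DH)_z(x).$$
The functional $\Lambda_z$ is linear, involves only edges of $W_z$, and has norm at most $C$.

The remaining part of $B_{s,m}$ is
$$\sum_e(v_x\cdot s_e)(v_x\cdot\nabla t_e)=S_z(T)+\sum_es_e\cdot T_z(x)\nabla\tilde w_e .$$
Since $\sum_es_e\cdot\nabla(T_z\tilde w)_e=0$, the last sum equals $-\sum_es_e\cdot(\nabla T_z)_e\tilde w_y=O(a_zb_z)$. Altogether,
$$Q(v,h)\le S_z(T)+|\Lambda_z(s,m)|+C(1+a_z^2+a_zb_z+b_z/\ell). \tag{4.12}$$

*Summing the errors.* By (4.8), $\sum_zb_z^2\le CK^2n$. Define $a^\circ_z$ like $a_z$, with $w^\circ$ in place of $w$, and consider the seminorm
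$$\mathcal S(\eta)=\Big(\sum_z(a_z^\circ)^2+\Lambda_z(s^\circ,m^\circ)^2\Big)^{1/2}.$$
The Poincaré inequality on a rectangle gives $a^\circ_z\le C\|\nabla w^\circ\|_{2,W_z}$. So $\mathcal S$ has Lipschitz constant at most $C\ell$.

Any two points of $W_z$ are joined by a path of length at most $C\ell$. By (4.3) and Cauchy–Schwarz, the increment of $w^\circ$ between them is a linear function of $\eta$ of norm at most $C\sqrt\ell$. Also, $\Lambda_z(s^\circ,m^\circ)$ has norm at most $C$ as a function of $\eta$. Hence the Gaussian mean of $\mathcal S$ is at most $C\sqrt{n\ell}$.

By Proposition 4.5, outside an event of probability $2e^{-\sigma^2n}$,
$$\mathcal S(\eta)\le C\sigma\big(\sqrt{n\ell}+\ell\sigma\sqrt n\big)\le CK\sigma^{1/2}\sqrt n .$$
We control the differences $w-w^\circ$, $s-s^\circ$ and $m-m^\circ$ by (4.7) and the Poincaré inequality. This gives
$$\sum_za_z^2+\Lambda_z(s,m)^2\le2\mathcal S(\eta)^2+C\ell^2\sigma^{5/2}n\le CK^2\sigma^{1/2}n .$$

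If the relaxation is tight, then $Q\ge0$. By (4.12), Cauchy–Schwarz and (4.10),
$$\sum_z\max(-S_z(T),0)\le C(1+K^2\sigma^{1/4})n\le Cn.$$
Identity (4.11) finishes the proof. $\square$

*Proof of Theorem 2.2.* Assume (4.10) for now.

*Step 1: noise directions that the poses cannot absorb.* Fix a nonzero smooth function $\Phi$ supported in the disc of radius $1/2$. Let $I$ be the set of $z\in V$ at distance at least $2\ell$ from the boundary of the grid. Then $|I|\ge cn$. With $\delta_1,\delta_2$ denoting backward differences, define for $z\in I$
$$G^z=\ell^2\begin{pmatrix}\delta_2^2\Phi_z&-\delta_1\delta_2\Phi_z\\-\delta_1\delta_2\Phi_z&\delta_1^2\Phi_z\end{pmatrix},\qquad g^z_e=G^z(x)\nu_e. \tag{4.13}$$
The differences commute, so $\operatorname{div}g^z=0$. Since $G^z$ is symmetric, $(g^z,0)$ is an equilibrium for the identity.

Taylor expansion gives
$$G^z=(T_0)_z+\ell^{-1}(T_1)_z+O(\ell^{-2}),$$
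where $T_0$ and $T_1$ are fixed smooth symmetric fields, $T_0\ne0$, and the remainder is supported in $W_z$. In particular, $\|g^z\|_\infty\le C$, and $c\ell\le\|g^z\|_2\le C\ell$ once $K$ is large.

Apply Lemma 4.6 to $T_0$ and $T_1$. The remainder contributes at most $C\sum_zb_z/\ell\le Cn$. So, outside an event of probability $Ce^{-\sigma^2n}$, tightness implies $\sum_{z\in I}|\langle g^z,s\rangle|\le Cn$.

*Step 2: removing the minimizer.* Since $\operatorname{div}g^z=0$, we have $\langle g^z,s\rangle=-U_z(r)$, where
$$U_z(r)=\sum_eg^z_e\cdot r_x(\nu_e+\xi_e).$$
By the symmetry of $G^z$,
$$\sum_{e\text{ out of }x}g^z_e\cdot r_x\nu_e=\Big(1-\frac12|r_x-1|^2\Big)\operatorname{tr}G^z(x). \tag{4.14}$$
Put $r^*=e^{i\theta^\circ}$. Using (4.14), (4.7) and (4.8),
$$\sum_{z\in I}|U_z(r)-U_z(r^*)|\le C\ell^2\|r-r^*\|_2\big(\|r-1\|_2+\|r^*-1\|_2+\|\xi\|_2\big)\le CK^2\sigma^{1/4}n\le Cn .$$
Thus there is $C_1$, independent of $K$, such that outside an event of probability $Ce^{-\sigma^2n}$, tightness implies
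$$\mathcal U:=\sum_{z\in I}|U_z(r^*)|\le C_1n\qquad\text{and}\qquad\|\theta^\circ\|_2^2\le C_1\sigma^2n. \tag{4.15}$$

*Step 3: anti-concentration.* Let $\mathcal G$ be the real span of the $g^z$, and let $\xi'$ be the orthogonal projection of $\xi$ onto $\mathcal G$. For $g\in\mathcal G$, the pair $(g,0)$ is an equilibrium for the identity. By the normal equations, adding $g$ to $\xi$ therefore leaves $\theta^\circ$ unchanged.

Condition on $\xi-\xi'$ and $\varphi$. Then $\theta^\circ$ is fixed, while $\xi'$ is a centered Gaussian on $\mathcal G$ with covariance $\sigma^2$ times the identity. We may suppose that the second inequality in (4.15) holds.

Each $U_z(r^*)$ is an affine function of $\xi'$. Its standard deviation is at least $\sigma$ times its derivative in the unit direction $g^z/\|g^z\|_2$. This lower bound is
$$\frac{\sigma}{\|g^z\|_2}\sum_e\cos\theta^\circ_x\,|g^z_e|^2\ge\sigma\big(c\ell-C\ell^{-1}\|\theta^\circ\|^2_{2,W_z}\big).$$
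A Gaussian variable with standard deviation $b$ has expected absolute value at least $b\sqrt{2/\pi}$, whatever its mean. Summing over $z\in I$, the conditional mean of $\mathcal U$ is at least
$$\sigma\ell n(c-C\sigma^2)\ge c_1Kn,$$
provided $K$ is large, since $\sigma\le K^{-8}$.

As a function of $\xi'$, the variable $\mathcal U$ has Lipschitz constant at most $C\ell^2\sqrt n$. Now fix $K$ so large that $c_1K>2C_1$. By Gaussian concentration for Lipschitz functions, the conditional probability that $\mathcal U\le C_1n$ is at most
$$\exp\Big(-\frac{cK^2n^2}{\sigma^2\ell^4n}\Big)=\exp\Big(-\frac{c\sigma^2n}{K^2}\Big).$$

Together with Step 2, this proves the theorem under (4.10), with $\sigma_0=K^{-8}$. If instead $\ell>N/10$, then $\sigma^2n<100K^2$, and the claim holds by enlarging $C$. $\square$

## Appendix A. Proof of Proposition 3.1

If $n^{-1/2}\|\eta\|_2\le c/n$, then $\mathcal N(\eta)\le Cc$ by (4.6). Proposition 4.3 gives exactness when $c$ is small.

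For the second claim, take $\ell=N/10$, a central vertex $z$, and $g^z$ as in (4.13). Set $\varphi=0$ and $\xi=\lambda\ell^{-2}g^z$, with a constant $\lambda$ to be chosen.

We first check that $(1,\mathrm{id})$ minimizes $F$ when $N$ is large. Rotate an arbitrary $(r,t)$ so that $\|r-1\|_2^2\le C\mathcal E(r,t)$. Then
$$F(r,t)-F(1,\mathrm{id})\ge c\,\mathcal E(r,t)-2\sum_e(\nabla t_e-r_x\nu_e)\cdot r_x\xi_e .$$
Replacing $r_x\xi_e$ by $\xi_e$ changes the sum by $O(|\lambda|\ell^{-2}\mathcal E)$. We have $\operatorname{div}\xi=0$ and $\sum_x\operatorname{tr}G^z(x)=0$. By (4.14), the resulting sum equals
$$\frac{\lambda}{2\ell^2}\sum_x|r_x-1|^2\operatorname{tr}G^z(x)=O(|\lambda|\ell^{-2}\mathcal E).$$
Hence $F(r,t)\ge F(1,\mathrm{id})$ for large $N$.

At this minimizer, $w=0$, $m=0$ and $s=-\xi$. The nonzero field $T_0$ lies in the span of the fields $DH\otimes DH$, as shown in the proof of Lemma 4.6. So there is an $H$ with
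$$J:=\int DH\cdot T_0\,DH\ne0.$$
Inequality (4.12) is deterministic and applies here, with $a_z=0$ and $|\Lambda_z|\le Cb_z\le C|\lambda|/\ell$. A Riemann sum gives $S_z(DH\otimes DH)=-\lambda J+O(|\lambda|/\ell)$. Therefore
$$Q(v,h)\le C-\lambda J+O(|\lambda|/\ell).$$
Choose $\lambda$ so that $\lambda J>2C$. For large $N$, the form $Q$ then takes a negative value, and the relaxation is not tight by Proposition 2.3. Finally, $\|\xi\|_\infty\le C|\lambda|\ell^{-2}\le C/n$. $\square$

## References

[1] E. Abbe, L. Massoulié, A. Montanari, A. Sly and N. Srivastava, *Group synchronization on grids*, Math. Stat. Learn. 1 (2018).

[2] A. S. Bandeira, N. Boumal and A. Singer, *Tightness of the maximum likelihood semidefinite relaxation for angular synchronization*, Math. Program. 163 (2017).

[3] A. S. Bandeira, Y. Khoo and A. Singer, *Open problem: Tightness of maximum likelihood semidefinite relaxations*, COLT, 2014.

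[4] L. Carlone, G. C. Calafiore, C. Tommolillo and F. Dellaert, *Planar pose graph optimization: Duality, optimal solutions, and verification*, IEEE Trans. Robot. 32 (2016).

[5] R. Connelly, *Rigidity and energy*, Invent. Math. 66 (1982).

[6] S. Ding, R. Chen, M. Cao and Z. Yang, *Global optimality of pose graph optimization*, arXiv:2610.14655 (2026).

[7] A. Eriksson, C. Olsson, F. Kahl and T.-J. Chin, *Rotation averaging and strong duality*, CVPR, 2018.

[8] G. Friesecke, R. D. James and S. Müller, *A theorem on geometric rigidity and the derivation of nonlinear plate theory from three-dimensional elasticity*, Comm. Pure Appl. Math. 55 (2002).

[9] S. Ling, *Improved performance guarantees for orthogonal group synchronization via generalized power method*, SIAM J. Optim. 32 (2022).

[10] J. C. Maxwell, *On reciprocal figures, frames, and diagrams of forces*, Trans. Roy. Soc. Edinburgh 26 (1870).

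[11] A. D. McRae and N. Boumal, *Benign landscapes of low-dimensional relaxations for orthogonal synchronization on general graphs*, SIAM J. Optim. 34 (2024).

[12] J. Nash, *$C^1$ isometric imbeddings*, Ann. of Math. 60 (1954).

[13] L. Radzihovsky and D. R. Nelson, *Statistical mechanics of randomly polymerized membranes*, Phys. Rev. A 44 (1991).

[14] D. M. Rosen, L. Carlone, A. S. Bandeira and J. J. Leonard, *SE-Sync: A certifiably correct algorithm for synchronization over the special Euclidean group*, Int. J. Robot. Res. 38 (2019).

[15] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.

[16] Y. Zhong and N. Boumal, *Near-optimal bounds for phase synchronization*, SIAM J. Optim. 28 (2018).
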